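# Weak Error Expansions of Diffusion Samplers for Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact small-stepsize expansions of the sampling error show how a diffusion sampler should be tuned to its target. Hurault, Moreau and Peyré (2026) proved such an expansion at first order for the Euler–Maruyama scheme. They assume that the reverse drift has bounded derivatives up to the final time, which already fails for a point mass. We remove every regularity assumption on the data and continue the expansion to higher order. For a noise schedule $\sigma_t\asymp t^\beta$, any stochasticity level $\alpha\ge0$ and an $r$-Hölder test function, the weak error is a polynomial in the stepsize $\gamma$ up to $O(\gamma^{r\beta})$, with an extra logarithm when $r\beta$ is an integer. There is no early stopping. The constant is polynomial in the dimension and depends on the data through one moment at most. We compute the first coefficient explicitly and show that the exponent $r\beta$ is optimal. For the linear schedule, we construct a compactly supported target whose mean is sampled with an error of exact order $\gamma\log(1/\gamma)$.

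## 1 Introduction

A diffusion sampler integrates a reverse-time equation with a limited number $K$ of score evaluations. The leading term of its discretization error is a natural objective for choosing the sampling parameters. Following Talay and Tubaro (1990), Hurault et al. (2026, Theorem 1) identified this term. For the Euler–Maruyama (EM) output $\hat Y_K$ with stepsize $\gamma$, and $X\sim p_{\rm data}$, they proved
$$\mathbb E f(\hat Y_K)-\mathbb E f(X)=\gamma\,c_1(f)+O(\gamma^2).\tag{1}$$
Their theorem requires $f\in C^6$ and a reverse drift whose first six spatial derivatives are bounded on the whole time interval.

Two obstacles stand between (1) and targets supported on manifolds, finite sets or fractals. First, the drift becomes singular at the final time. Hurault et al. observe this for degenerate Gaussians, which they treat by a separate computation. Second, their argument propagates local errors through derivatives of the sampling flow, and these are large where trajectories separate towards different modes. We determine how much of the expansion survives when nothing is assumed about the geometry of the data.

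For general targets, the literature provides upper bounds. KL and total variation bounds hold under moment conditions with early stopping (Benton et al., 2024; Li and Yan, 2024; Jiao et al., 2025). First-order Wasserstein bounds are known with constants that grow as the stopping level decreases (Beyler and Bach, 2025), or under a uniform bound on the posterior covariance (Vardanyan and Dalalyan, 2027). Zhang (2026) studies accuracy that is uniform in the terminal noise level. The preprint arXiv:2612.37978 gives distribution-free estimates of the local Euler error of the probability-flow ODE.

Results that identify the error need more structure. Perbost et al. (2026) obtain exact Wasserstein asymptotics for Gaussian data. Wu and Zhang (2026) use modified equations with smooth coefficients, and rely on early stopping for singular data. The classical expansions for irregular test functions and for densities (Bally and Talay, 1996; Konakov and Mammen, 2002) assume smooth coefficients and nondegenerate noise. We know of no earlier expansion of the terminal error for arbitrary data, even at first order.

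Our contributions are:

- In Section 3, we expand the weak error to every order below $r\beta$, for arbitrary data and all $\alpha\ge0$ (Theorem 1). In particular, when $\beta>2$, (1) holds for Lipschitz $f$ with no hypothesis on the score. At intermediate times, we expand the law in total variation to all orders (Theorem 2).
- In Section 4, we express $c_1$ without derivatives of the flow or of $f$. In dimension one, this links the mean bias to the skewness of the denoising error.
- In Section 5, we prove that the exponent is optimal, and that (1) can fail at $\beta=1$ even for $f(x)=x$ (Theorem 3).

## 2 Preliminaries on diffusion sampling

Let $X\sim p_{\rm data}$ on $\mathbb R^d$, and let $G\sim\mathcal N(0,\mathrm{Id})$ be independent of $X$. Given schedules $\sigma_s,\eta_s$, we denote by $p_s$ the density of $\eta_s(X+\sigma_sG)$ and by $q_s$ that of $X+\sigma_sG$. Set
$$g_s=\nabla\log q_s,\qquad \xi_s=\sigma_s\dot\sigma_s,\qquad\text{so that}\quad \partial_sq_s=\xi_s\Delta q_s .$$

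**Continuous diffusion sampling.** For $\alpha\ge0$ and $s=T-t$, the reverse process is
$$dY_t=v_t(Y_t)\,dt+\sqrt{2a_t}\,dW_t,\qquad Y_0\sim p_T,$$
$$v_t(y)=-\frac{\dot\eta_s}{\eta_s}y+(1+\alpha)\eta_s^2\xi_s\nabla\log p_s(y),\qquad a_t=\alpha\eta_s^2\xi_s .$$
It has marginals $p_{T-t}$ and a limit $Y_T\sim p_{\rm data}$ (see Appendix C).

**Discretized diffusion sampling.** With $\gamma=T/K$ and independent standard Gaussians $\hat W_k$, the EM scheme is
$$\hat Y_{k+1}=\hat Y_k+\gamma v_{k\gamma}(\hat Y_k)+\sqrt{2\gamma a_{k\gamma}}\,\hat W_k,\qquad \hat Y_0\sim p_T .$$
As in (1), the score and the initialization are exact. It is convenient to rescale both processes and index them by the remaining time:
$$Z_s=Y_{T-s}/\eta_s,\qquad \hat Z_j=\hat Y_{K-j}/\eta_{j\gamma}.$$

**Assumption 1 (Schedules).** The functions $\sigma,\eta$ are continuous on $[0,T]$ and smooth on $(0,T]$, with $\dot\sigma\ge0$, $\eta>0$ and $\eta_0=1$. For some $\beta>0$ and $c>0$,
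$$\sigma_s\ge c\,s^\beta,\qquad |\partial_s^k\sigma_s|\le C_ks^{\beta-k}\ \ (k\ge0),\qquad |\partial_s^k\eta_s|\le C_ks^{\beta-k}\ \ (k\ge2).$$

This covers the polynomial schedule $\sigma_s=\sigma_{\max}(s/T)^\beta$ combined with any $\eta_s$ that is a smooth positive function of $\sigma_s$. Examples are the variance exploding (VE) choice $\eta\equiv1$ and the variance preserving choice. Hurault et al. (2026) mostly use $\beta=5$, and Karras et al. (2022) use $\beta=7$.

**Assumption 2 (Test function and moments).** For some $r\in(0,1]$ and $\kappa\ge0$,
$$|f(x)-f(y)|\le|x-y|^r(1+|x|+|y|)^\kappa .$$
Moreover, one of the following holds:

- $\eta\equiv1$, $\kappa=0$ and $\mathbb E|X|^2<\infty$. We then set $\chi=0$.
- $X$ has finite moments of all orders. We then set $\chi=1$.

**Constants.** The letter $C$ denotes constants depending only on the schedules, on $\alpha,r,\kappa$, and on the orders and exponents in the statement at hand. We write $A\lesssim B$ when
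$$A\le C\,\big(d+\chi\|X\|_{L^C}\big)^C\,B .$$
For $\chi=0$, such a bound is uniform over all data distributions.

## 3 Higher-order asymptotic control of the weak and Fréchet errors

**Theorem 1 (Weak error for arbitrary data, proof in Appendix B).** *Let $\alpha\ge0$, and let Assumptions 1 and 2 hold. There are linear functionals $c_m$, $1\le m<r\beta$, independent of $K$ and with $|c_m(f)|\lesssim1$, such that for every $K\ge1$,*
$$\Big|\mathbb E f(\hat Y_K)-\mathbb E f(X)-\sum_{1\le m<r\beta}\gamma^mc_m(f)\Big|\lesssim
\begin{cases}\gamma^{r\beta},& r\beta\notin\mathbb N,\\ \gamma^{r\beta}(1+\log K),& r\beta\in\mathbb N.\end{cases}$$

Thus the error has a first-order term when $r\beta>1$, and (1) holds when $r\beta>2$. Richardson extrapolation over $\lceil r\beta\rceil$ step counts cancels all the polynomial terms and reaches order $r\beta$, up to the logarithm. The remainder has a simple meaning: $\gamma^\beta$ is the order of the last noise level at which the score is evaluated.

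The proof also gives an expansion of the whole law, whose accuracy depends only on the number of remaining steps.

**Theorem 2 (Total variation expansion, proof in Appendix B).** *Under the same assumptions, there are smooth functions $h_m(s,z)$, independent of $K$, with $\|h_m(s,\cdot)\|_{L^p(q_s)}\lesssim s^{-m}$ for all $p<\infty$, such that for all $N\ge0$ and $1\le j\le K$,*
$$\Big\|\operatorname{Law}(\hat Z_j)-q_{j\gamma}\Big(1+\sum_{m=1}^N\gamma^mh_m(j\gamma,\cdot)\Big)\Big\|_{\rm TV}\lesssim j^{-N-1}.$$

**Mechanism.** We never differentiate the sampling flow. The correctors $h_m$ solve the adjoint equation, whose characteristics run towards increasing noise. For $\alpha\le1$, including the ODE, the universal inequality $\nabla^2\log q_s\succeq-\sigma_s^{-2}\mathrm{Id}$ controls their derivatives. For $\alpha>1$, the diffusion term does. The last $j$ steps are handled by a displacement bound that loses a fixed power of $j$. We absorb this loss by expanding far beyond order $r\beta$.

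Several ingredients are classical. Correctors for global errors go back at least to Gragg (1965), and our derivative estimates are of Bochner type (Bakry et al., 2014). Graded time grids are a known remedy for terminal singularities (Geiss, 2002). Integration by parts along the Euler map gives a first-order total variation bound for flow matching in arXiv:2612.19301, Proposition D.3.

**Wasserstein and Fréchet errors.** Let $\beta>2$. Theorem 1 is uniform over $1$-Lipschitz functions, so Kantorovich duality identifies the exact constant in
$$W_1\big(\operatorname{Law}(\hat Y_K),p_{\rm data}\big)=\gamma\sup_{\operatorname{Lip}(f)\le1}c_1(f)+O(\gamma^2).$$
Suppose also that $X$ has all moments, with mean $\mu$ and covariance $\sum_i\lambda_iu_iu_i^\top\succ0$. Put $d^\mu=c_1(x)$ and $D^\Sigma=c_1\big((x-\mu)(x-\mu)^\top\big)$, componentwise. The mean and covariance errors are $\gamma d^\mu+O(\gamma^2)$ and $\gamma D^\Sigma+O(\gamma^2)$. The Taylor expansion of the squared Bures distance (Malagò et al., 2018) then gives
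$$\operatorname{FD}\big(p_{\rm data},\operatorname{Law}(\hat Y_K)\big)=\gamma^2\Big(|d^\mu|^2+\frac12\sum_{i,j}\frac{(u_i^\top D^\Sigma u_j)^2}{\lambda_i+\lambda_j}\Big)+O(\gamma^3).$$
Here the remainder also depends on the covariance. The Fréchet expansion of Hurault et al. (2026) therefore holds for every such target.

**Other schedules.** Suppose $p_{\rm data}=\nu*\mathcal N(0,\delta^2\mathrm{Id})$, where $\delta>0$ and $\nu$ has all moments. Let $\sigma^2$ be nondecreasing and $\eta$ positive, both smooth on $[0,T]$. The sampler coincides with the sampler for $\nu$ on $[1,T+1]$, with noise level $(\delta^2+\sigma_{s-1}^2)^{1/2}$, stopped at $s=1$. The proof of Theorem 2 at time $s$ uses only the schedule on $[s,T]$ and the condition $(T-s)/\gamma\in\mathbb N$. For these data, the terminal law thus has a total variation expansion to all orders, with no condition on $\beta$.

## 4 Explicit formulas for the first-order coefficient

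We write $\nabla^2\!:\!M=\sum_{i,j}\partial_i\partial_jM_{ij}$.

**Proposition 1 (First-order coefficient, proof in Appendix C).** *In Theorem 1, if $r\beta>1$, then*
$$c_1(f)=\int_0^T\mathbb E\big[f(Y_T)\,S_s(Z_s)\big]\,ds,$$
*where the integrand is $O(s^{r\beta-2})$ and*
$$q_sS_s=\frac{\ddot\eta_s}{2\eta_s}\operatorname{div}(zq_s)+\Big((\alpha-1)\xi_s\frac{\dot\eta_s}{\eta_s}-\frac{\dot\xi_s}2\Big)\Delta q_s-\frac{(1+\alpha)^2\xi_s^2}{2}\,\nabla^2\!:\!\big(q_s\nabla^2\log q_s\big).\tag{2}$$

By uniqueness of asymptotic expansions, this coefficient equals that of Hurault et al. (2026) whenever both theorems apply.

**Mean error.** For Gaussian data, the VE sampler reproduces the mean exactly. For general data in dimension one, the bias at $\alpha=1$ is governed by
$$\mathcal K(\sigma)=\sigma^{-3}\,\mathbb E\big[(X-\mathbb E[X\mid X+\sigma G])^3\big].$$

**Proposition 2 (Mean bias, proof in Appendix C).** *Let $d=1$, $\alpha=1$, $\eta\equiv1$ and $\sigma_s=\sigma_{\max}(s/T)^\beta$ with $\beta>1$. For compactly supported data,*
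$$c_1(x)=\frac{\beta(2\beta+1)}6\int_0^T\frac{\sigma_s\mathcal K(\sigma_s)}{s^2}\,ds-\frac{\beta\,\sigma_{\max}\mathcal K(\sigma_{\max})}{3T}.$$
*For Bernoulli$(1/4)$ data, $\mathcal K>0$, and $c_1(x)>0$ for large $\sigma_{\max}$.*

## 5 Optimality of the exponent

In this section $d=T=1$, $\eta\equiv1$ and $\sigma_s=s^\beta$. Let $\operatorname{err}_K(\nu)$ be the weak error for the test function $f$ when $p_{\rm data}=\nu$. We say that $f$ *has a uniform expansion beyond order $\vartheta$* if there are polynomials $P_\nu$ of bounded degree, with $P_\nu(0)=0$, such that
$$\sup_\nu\big|\operatorname{err}_K(\nu)-P_\nu(\gamma)\big|=o(\gamma^\vartheta).$$
The supremum runs only over laws supported on at most two points of $[-1,1]$.

**Theorem 3 (Sharpness, proof in Appendix D).**

*(i) Let $r\in(0,1]$, and suppose $\alpha>0$ or $\beta\notin\mathbb N$. Then $f(x)=\max(x,0)^r$ has no uniform expansion beyond order $r\beta$.*

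*(ii) Suppose $\alpha\ge1/2$, or $\alpha=0$ and $\beta\in\{2,3,\dots\}$. Then $f(x)=x$ has no uniform expansion beyond order $\beta$.*

*(iii) Let $\alpha=\beta=1$. There is a fixed compactly supported law for which $\mathbb E\hat Y_K-\mathbb EX\asymp\gamma\log(1/\gamma)$ as $\gamma\to0$.*

For Lipschitz functions, the exponent of Theorem 1 is thus optimal for every $(\alpha,\beta)\ne(0,1)$. Part (ii) shows that smoother test functions do not help in general. Part (iii) shows that the condition $\beta>1$ for a first-order term cannot be relaxed to $\beta\ge1$.

## 6 Conclusion

The weak error of EM diffusion sampling admits an expansion without any regularity of the target. The order that holds uniformly over targets is set by the rate at which the noise schedule vanishes. For the polynomial schedules used in practice, the first-order coefficient is a valid design objective even for singular data.

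**Limitations.** We assume exact scores and initialization, and we have not optimized the power of $d$. We prove that the logarithm is necessary only for $r=\beta=\alpha=1$. For smooth data and schedules that have $\beta\le2$ or violate Assumption 1, the theorem of Hurault et al. (2026) covers cases that Theorem 1 does not.

---

## A Estimates on the score and on the Euler step

Tensors carry the Euclidean norm, so traces and contractions cost at most powers of $d$.

### A.1 A weight controlling the score

For $\sigma>0$, let $q$ be the density of $X+\sigma G$, and define
$$I(z)=\mathbb E\,e^{-|X-z|^2/2\sigma^2},\qquad \tilde I(z)=\mathbb E\,e^{-|X-z|/\sigma},\qquad w_\sigma(z)^2=2+\log\frac{\tilde I(z)}{I(z)} .$$

**Lemma 1.** *For every data distribution:*

*(i) $w_\sigma\ge1$, $\ \sigma|\nabla\log q|\le2w_\sigma$, $\ \sigma^2\nabla^2\log q\succeq-\mathrm{Id}$, and $\sigma^k|\nabla^k\log q|\lesssim w_\sigma^k$ for $k\ge1$.*

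*(ii) $w_\sigma$ is $\frac3{2\sigma}$-Lipschitz, and $w_{\sigma'}\le(\sigma/\sigma')^2w_\sigma$ for $\sigma'\le\sigma$.*

*(iii) $\int e^{w_\sigma^2}q\le e^2d^{d/2}$.*

*Proof.* Let $\langle\cdot\rangle$ denote expectation given $X+\sigma G=z$. Put $u=|X-z|/\sigma$ and $w=w_\sigma(z)$. We have $\tilde I/I=\langle e^{u^2/2-u}\rangle$ and $u^2/2-u\ge u^2/4-1$. Hence
$$1\le\langle e^{u^2/4}\rangle\le e^{w^2-1}.$$
This gives $w\ge1$. Jensen's inequality gives $\langle u^2\rangle\le4w^2$, and Markov's inequality gives $\langle u^k\rangle\le Cw^k$. The tensor $\sigma^k\nabla^k\log q$ is the $k$-th posterior cumulant of $(X-z)/\sigma$, minus $\mathrm{Id}$ when $k=2$. This proves (i).

The function $\log\tilde I$ is $1/\sigma$-Lipschitz. So $\sigma|\nabla w^2|\le1+2w\le3w$ almost everywhere. Next, $\tilde I$ is nondecreasing in $\sigma$, and $\sigma\partial_\sigma\log I=\langle u^2\rangle\le4w^2$. Therefore $\sigma^4w_\sigma^2$ is nondecreasing in $\sigma$. This proves (ii).

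Finally, $q=(2\pi\sigma^2)^{-d/2}I$ and $|y|\ge|y|_1/\sqrt d$. Hence
$$\int e^{w^2}q=e^2(2\pi)^{-d/2}\int e^{-|y|}dy\le e^2(2d/\pi)^{d/2}.\qquad\square$$

Set $\omega_s(z)=w_{\sigma_s}(z)+\chi|z|$. Since $\dot\sigma_s/\sigma_s\le C/s$, Lemma 1 yields, for $s'\le s$ and $p<\infty$,
$$\operatorname{Lip}(\omega_s)\le C/\sigma_s,\qquad \omega_{s'}\le(s/s')^C\omega_s,\qquad\|\omega_s\|_{L^p(q_{s'})}\lesssim1.\tag{3}$$
The last bound uses $\omega_s(X+\sigma_{s'}G)\le\omega_s(X+\sigma_sG)+C|G|$.

### A.2 The Euler step

In rescaled coordinates, a step of length $\tau$ from the remaining time $s$ has transition operator
$$Q_{s,\tau}\varphi(z)=\mathbb E\,\varphi\big(\Theta(z)+\sqrt{2V}G\big)=(e^{V\Delta}\varphi)(\Theta(z)),\qquad\Theta(z)=(1+A)z+Bg_s(z).$$
The scalars $A,B,V$ depend on $(s,\tau)$:
$$A=\frac{\eta_s-\tau\dot\eta_s}{\eta_{s-\tau}}-1=-\frac{\tau^2}{\eta_{s-\tau}}\int_0^1(1-\theta)\ddot\eta_{s-\theta\tau}\,d\theta,$$
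$$B=\frac{\tau(1+\alpha)\xi_s\eta_s}{\eta_{s-\tau}},\qquad V=\frac{\tau\alpha\xi_s\eta_s^2}{\eta_{s-\tau}^2}.$$
Assumption 1 implies $|\dot\eta_s|\le C/s$, and therefore
$$|A|\le C\chi\sigma_s\frac\tau s,\qquad 0\le B,V\le C\sigma_s^2\frac\tau s\qquad(\tau\le s),\tag{4}$$
$$|\partial_s^i\partial_\tau^kA|\le\frac{C\chi\sigma_s}{s^{i+k}},\qquad|\partial_s^i\partial_\tau^kB|+|\partial_s^i\partial_\tau^kV|\le\frac{C\sigma_s^2}{s^{i+k}}\qquad(\tau\le s/2).\tag{5}$$
For (4) with $\beta<2$, we used $s-\theta\tau\ge(1-\theta)s$.

By (4) and Lemma 1(i), there is an integer $j_0\ge2$, depending only on the schedules and on $\alpha$, such that
$$\nabla\Theta=(1+A)\mathrm{Id}+B\nabla g_s\succeq\tfrac12\mathrm{Id}\qquad(\tau\le s/j_0).\tag{6}$$

**Lemma 2 (Displacement over the last $j$ steps).** *There is $c_*$, depending only on the schedules and on $\alpha$, such that the chain started from $\hat Z_j=z$ satisfies, for all $p<\infty$,*
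$$\|\hat Z_0-z\|_{L^p}\lesssim j^{c_*}\sigma_{j\gamma}\,\omega_{j\gamma}(z).$$

*Proof.* Put $\Omega_i=\omega_{i\gamma}(\hat Z_i)$, and let $G_i$ be the noise of the step from $i$ to $i-1$. By (4) and Lemma 1(i),
$$|\hat Z_{i-1}-\hat Z_i|\le C\sigma_{i\gamma}\big(\Omega_i/i+|G_i|\big).$$
For $i\ge2$, (3) then gives $\Omega_{i-1}\le(1+C/i)\Omega_i+C|G_i|$. Hence $\Omega_i\le Cj^C(\Omega_j+\sum_{l\le j}|G_l|)$ for $1\le i\le j$. Summing the increments proves the claim. The exponents of $j$ come from pathwise bounds, so they depend on neither $p$ nor $d$. $\square$

## B Proof of Theorems 1 and 2

Until Section B.5, we assume that $p_{\rm data}$ has compact support. The size of the support enters no estimate.

### B.1 Function classes

Call $u(s,z)$ *tame* if it is smooth and all its derivatives grow polynomially in $z$, locally uniformly in $s\in(0,T]$. Compact support implies that $q_s$ has Gaussian tails and that $g$ is tame. It also implies that $\nabla^kg_s$ is bounded for $k\ge1$, locally uniformly in $s$. These facts justify all differentiations under the integral and all integrations by parts below.

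Let $\mathcal S^m$ be the class of tame scalar or tensor fields $u$ such that
$$\big\|s^i\sigma_s^k\,\partial_s^i\nabla^ku(s,\cdot)\big\|_{L^p(q_s)}\lesssim s^{-m}\qquad\text{for all }i,k\ge0,\ p<\infty .$$
Let $\mathcal D^m=\{\sigma_s\operatorname{div}(q_su):u\in\mathcal S^m\}$.

Hölder's inequality gives $\mathcal S^m\mathcal S^{m'}\subset\mathcal S^{m+m'}$. We have $\partial_s\log q=\xi(\operatorname{div}g+|g|^2)$. Together with Lemma 1, this shows that $\sigma g$ and $\chi z$ belong to $\mathcal S^0$, and that $\partial_s\log q\in\mathcal S^1$. Consequently,
$$\sigma\nabla(q\mathcal S^m)\subset q\mathcal S^m,\qquad\mathcal D^m\subset q\mathcal S^m,\qquad\partial_s\mathcal D^m\subset\mathcal D^{m+1}.\tag{7}$$

### B.2 Propagation of densities

Let $L=\xi_s\big((1+\alpha)g_s\cdot\nabla+\alpha\Delta\big)$ be the generator of the rescaled reverse process, and let $L^*$ be its Lebesgue adjoint. Then $-\partial_sq=L^*q$. The product rule gives
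$$(-\partial_s-L^*)(qh)=q\,(-\partial_s-\xi\mathcal A)h,\qquad\mathcal A=\alpha\Delta+(\alpha-1)g\cdot\nabla .\tag{8}$$

**Lemma 3.** *Let $m>0$ and $S\in\mathcal S^{m+1}$. The equation $(-\partial_s-\xi\mathcal A)h=S$, $h(T,\cdot)=0$, has a solution $h\in\mathcal S^m$.*

*Proof.* The diffusion generated by $\xi\mathcal A$ has additive noise, and its drift has bounded spatial derivatives of all positive orders on each $[\delta,T]$. The Feynman–Kac formula and differentiation of its flow (Kunita, 1990) therefore give a tame solution $h$. It remains to prove the uniform bounds.

Put $U_k=\sigma^k\nabla^kh$. We show by induction on $k$ that $\|U_k\|_{L^p(q_s)}\lesssim s^{-m}$ for all even $p\ge4$. Write $U=U_k$ and $\lambda=\dot\sigma/\sigma\in[0,C/s]$. Differentiating the equation gives
$$(-\partial_s-\xi\mathcal A)U=-k\lambda U+(\alpha-1)\lambda\,\mathcal HU+E .$$
Here $\mathcal HU$ is the sum of the actions of $\sigma^2\nabla g$ on each of the $k$ indices of $U$. The term $E$ consists of $\sigma^k\nabla^kS$ and of contractions of $\lambda\sigma^{l+1}\nabla^lg$ with $U_{k-l+1}$, for $2\le l\le k$. The induction hypothesis gives $\|E\|_{L^p(q_s)}\lesssim s^{-m-1}$.

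For tame $\Phi$, we have $\int(\mathcal A\Phi)q=\int(\Delta\Phi)q$. Hence
$$-\frac d{ds}\int\Phi q=\int\big[(-\partial_s-\xi\mathcal A)\Phi\big]q.$$
Define
$$\mathcal I=\int|U|^pq,\qquad\mathcal J=\int|U|^{p-2}\,U\!\cdot\!\mathcal HU\,q,\qquad\mathcal N=\int|U|^{p-2}|\sigma\nabla U|^2q.$$
Taking $\Phi=|U|^p$, we obtain
$$-\tfrac1p\,\mathcal I'\le\lambda\big[-k\mathcal I+(\alpha-1)\mathcal J-\alpha\mathcal N\big]+\|E\|_{L^p(q_s)}\,\mathcal I^{1-1/p}.\tag{9}$$

*Case $\alpha\le1$ or $k=0$.* Lemma 1(i) gives $\mathcal J\ge-k\mathcal I$, and $\mathcal J=0$ if $k=0$. The bracket in (9) is nonpositive.

*Case $\alpha>1$ and $k\ge1$.* In $U\cdot\mathcal HU$, write the first factor as $\sigma\nabla U_{k-1}$ and integrate by parts. With $\Xi=w_\sigma^3|U_{k-1}|$, Lemma 1(i) gives
$$|\mathcal J|\lesssim\int\Xi\,\big(|U|^{p-2}|\sigma\nabla U|+|U|^{p-1}\big)q .$$
Young's inequality then gives $(\alpha-1)|\mathcal J|\le\alpha\mathcal N+\mathcal I+M\int\Xi^pq$, with $M\lesssim1$. By the induction hypothesis, the bracket in (9) is $\lesssim s^{-mp}$.

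In both cases,
$$-\mathcal I'\lesssim s^{-mp-1}+s^{-m-1}\mathcal I^{1-1/p},\qquad \mathcal I(T)=0.$$
Let $y=\sup_{\delta\le s\le T}s^{mp}\mathcal I(s)$, which is finite. Since $m>0$, integrating from $s$ to $T$ gives $y\lesssim1+y^{1-1/p}$. Thus $y\lesssim1$, uniformly in $\delta$, which closes the induction. The bounds on time derivatives follow by repeatedly differentiating $\partial_sh=-\xi\mathcal Ah-S$. $\square$

### B.3 Correctors and one-step defect

For tame $\varphi=\varphi(z)$ and $n\ge1$, the chain rule gives
$$\partial_\tau^nQ_{s,\tau}\varphi=\sum_{1\le|\nu|\le2n}b_{n,\nu}\,\sigma_s^{|\nu|}\,(\partial^\nu e^{V\Delta}\varphi)\circ\Theta ,\tag{10}$$
where $\nu$ runs over multi-indices. Each $b_{n,\nu}$ is a sum of products of components of $\partial_\tau^i\Theta/\sigma_s$ and of factors $\partial_\tau^iV/\sigma_s^2$. In each product, the orders $i\ge1$ add up to $n$. By (5) and Lemma 1,
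$$\sigma_s^k|\nabla^kb_{n,\nu}|\lesssim s^{-n}\omega_s^C\quad(\tau\le s/2),\qquad b_{n,\nu}|_{\tau=0}\in\mathcal S^n .\tag{11}$$
Let $M_n=\frac1{n!}\partial_\tau^nQ_{s,\tau}|_{\tau=0}$. Then $M_1=L$. By (7), $M_n^*(q\mathcal S^m)\subset\mathcal D^{m+n}$.

Set $\rho_0=q$. For $m\ge1$, define $\rho_m=qh_m$ recursively by
$$(-\partial_s-L^*)\rho_m=\sum_{n=2}^{m+1}\Big(M_n^*-\frac{(-\partial_s)^n}{n!}\Big)\rho_{m+1-n},\qquad\rho_m(T)=0 .\tag{12}$$
We claim that, for all $m\ge0$,
$$\rho_m\in q\mathcal S^m,\qquad\partial_s\rho_m\in\mathcal D^{m+1}.\tag{13}$$
For $m=0$, this follows from $\partial_sq=\xi\operatorname{div}(qg)$. Suppose it holds below $m$. Then the right side of (12) lies in $\mathcal D^{m+1}\subset q\mathcal S^{m+1}$. By (8) and Lemma 3, there is a solution with $h_m\in\mathcal S^m$. Equation (12) then shows that $\partial_s\rho_m\in\mathcal D^{m+1}$.

Fix $N$ and put $q_s^\gamma=\sum_{m=0}^N\gamma^m\rho_m(s)$. The one-step defect is the signed measure
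$$R_s=Q_{s,\gamma}^*\,q^\gamma_s-q^\gamma_{s-\gamma}.$$

**Lemma 4 (One-step defect).** *Let $s\ge j_0\gamma$ and $\ell\ge0$. Then:*

*(a) $\int\omega_s^\ell\,d|R_s|\lesssim(\gamma/s)^{N+2}$.*

*(b) $|R_s(\varphi)|\lesssim(\gamma/s)^{N+2}$ for every tame $\varphi$ with $\sigma_s|\nabla\varphi|\le\omega_s^\ell$.*

*Proof.* By duality, it suffices to bound $|R_s(\varphi)|$ for tame $\varphi$ satisfying either $|\varphi|\le\omega_s^\ell$ or $\sigma_s|\nabla\varphi|\le\omega_s^\ell$. Write
$$R_s(\varphi)=\sum_{m=0}^N\gamma^m\psi_m(\gamma),\qquad\psi_m(\tau)=\int(Q_{s,\tau}\varphi)\,\rho_m(s)-\int\varphi\,\rho_m(s-\tau).$$
Expand $\psi_m$ at $\tau=0$ up to degree $N+1-m$. The constant terms vanish. For $1\le k\le N+1$, the total coefficient of $\gamma^k$ is
$$\int\varphi\sum_{n=1}^k\Big(M_n^*-\frac{(-\partial_s)^n}{n!}\Big)\rho_{k-n}.$$
This is zero by $-\partial_sq=L^*q$ and (12). It remains to prove that, for $n=N+2-m$,
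$$|\psi_m^{(n)}(\tau)|\lesssim s^{-m-n}\qquad(0\le\tau\le\gamma).\tag{14}$$

For the second integral in $\psi_m$, (7) and (13) give $\partial_s^n\rho_m\in\mathcal D^{m+n}\subset q\mathcal S^{m+n}$. We use the second class if $|\varphi|\le\omega_s^\ell$. Otherwise we use the first class and integrate by parts once. Since $s-\tau\ge s/2$, (3) gives the required bound.

For the first integral, insert (10). By (6), the symmetric matrix $P=(\nabla\Theta)^{-1}$ has operator norm at most $2$. Differentiating the inverse and using Lemma 1 gives $\sigma_s^k|\nabla^kP|\lesssim\omega_s^C$. For tame $\phi$ and $u$,
$$\int(\sigma_s\partial_i\phi)\circ\Theta\;u\,q_s=-\int\phi\circ\Theta\;\sum_l\sigma_s\partial_l(P_{il}\,u\,q_s).$$
Apply this identity $|\nu|-1$ times to each term of (10), and then once more. By (11) and (13), we obtain
$$\int(\partial_\tau^nQ_{s,\tau}\varphi)\,\rho_m=\int Q_{s,\tau}(\sigma_s\nabla\varphi)\cdot u'\,q_s=\int(Q_{s,\tau}\varphi)\,u''\,q_s,$$
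where $u'$ and $u''$ have $L^2(q_s)$ norm $\lesssim s^{-m-n}$. Finally, $|\Theta(z)-z|\le C\sigma_s\omega_s(z)$ and $V\le C\sigma_s^2$. Hence (3) gives $Q_{s,\tau}\omega_s^\ell\lesssim\omega_s^\ell$. The Cauchy–Schwarz inequality proves (14) in both cases. $\square$

### B.4 Summation of the defects

**Proof of Theorem 2.** Let $s=j\gamma$. If $s<j_0\gamma$, the claim follows from $\gamma^m\|\rho_m(s)\|_{L^1}\lesssim1$. Otherwise, recall that $q_T^\gamma=\operatorname{Law}(\hat Z_K)$. By telescoping, $\operatorname{Law}(\hat Z_j)-q^\gamma_s$ is the sum of the defects $R_{s+\gamma},R_{s+2\gamma},\dots,R_T$, each transported by the subsequent Euler kernels. Markov kernels contract total variation. Lemma 4(a) therefore bounds the norm by $\sum_{l\ge1}(j+l)^{-N-2}\le j^{-N-1}$, up to the implicit constant. $\square$

**Proof of Theorem 1.** Let $f_s=\mathbb Ef(\cdot+\sigma_sG)$, which is tame. It satisfies $\sigma_s\nabla f_s(z)=\mathbb E[(f(z+\sigma_sG)-f(z))G]$. Assumption 2 thus gives
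$$|f-f_s|+\sigma_s|\nabla f_s|\lesssim\sigma_s^r\omega_s^\kappa .\tag{15}$$
Let $\hat u_j(z)=\mathbb E[f(\hat Z_0)\mid\hat Z_j=z]$ and $c'=c_*(1+\kappa)$. By Lemma 2,
$$|\hat u_j-f|\lesssim j^{c'}\sigma_{j\gamma}^r\,\omega_{j\gamma}^{1+\kappa}.\tag{16}$$
The exponent $c'$ does not depend on $N$, so we may choose $N\ge r\beta+c'$.

For $K\ge j_0$, the same telescoping gives
$$\mathbb Ef(\hat Y_K)=\int\hat u_{j_0}\,q^\gamma_{j_0\gamma}+\sum_{i=j_0+1}^KR_{i\gamma}(\hat u_{i-1}).$$
Split $\hat u_{i-1}=f_{i\gamma}+(\hat u_{i-1}-f_{i\gamma})$. Apply Lemma 4(b) to the first term and Lemma 4(a) to the second, using (3), (15) and (16). This gives
$$|R_{i\gamma}(\hat u_{i-1})|\lesssim i^{c'-N-2}(i\gamma)^{r\beta}\le i^{-2}\gamma^{r\beta}.$$
By (13) and (16), replacing $\hat u_{j_0}$ by $f$ also costs $\lesssim\gamma^{r\beta}$. Setting $F_m(s)=\int f\rho_m(s)$, we obtain
$$\Big|\mathbb Ef(\hat Y_K)-\sum_{m=0}^N\gamma^mF_m(j_0\gamma)\Big|\lesssim\gamma^{r\beta}.\tag{17}$$

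In $F_m'(s)=\int f\,\partial_s\rho_m$, split $f=f_s+(f-f_s)$. Since $\partial_s\rho_m\in\mathcal D^{m+1}$, we can integrate the first part by parts. Then (15) gives
$$|F_m'(s)|\lesssim s^{r\beta-m-1}.\tag{18}$$
Moreover, $F_0(0+)=\mathbb Ef(X)$, and $F_m(T)=0$ for $m\ge1$. There are three cases.

- If $m<r\beta$, the limit $F_m(0+)$ exists and $\gamma^m|F_m(j_0\gamma)-F_m(0+)|\lesssim\gamma^{r\beta}$. For $m\ge1$, we set $c_m(f)=F_m(0+)$, so that $|c_m(f)|\lesssim1$.
- If $m=r\beta$, then $\gamma^m|F_m(j_0\gamma)|\lesssim\gamma^{r\beta}\log K$.
- If $m>r\beta$, then $\gamma^m|F_m(j_0\gamma)|\lesssim\gamma^{r\beta}$.

Inserting these bounds in (17) proves the theorem for $K\ge j_0$. For $K<j_0$, the stepsize is bounded below, and the claim follows from (16) and (18). $\square$

### B.5 Removing the compact support assumption

Let $X^R$ have the law of $X$ given $|X|\le R$, coupled so that $X^R=X$ on this event. The moments of $|X^R|$ are bounded by those of $|X|$, so the estimates above are uniform in $R$. By dominated convergence, $q^R\to q$ and $g^R\to g$ with all derivatives, locally uniformly on $(0,T]\times\mathbb R^d$.

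Fix $K$ and drive all chains by the same noise. Then $\hat Z_j^R\to\hat Z_j$ almost surely. By Lemma 2 and (3), $f(\hat Z_0^R)$ and $f(X^R)$ are bounded in $L^2$. Hence the weak errors converge. Every limit point of the bounded vector $(c_m^R(f))_{m<r\beta}$ therefore satisfies the inequality of Theorem 1 for all $K$. That inequality determines the coefficients uniquely, so $c_m^R(f)$ converges and its limit is linear in $f$.

The functions $h_m^R$ are bounded in every local Sobolev norm. Along a subsequence they converge locally, with all derivatives. Fatou's lemma preserves their $L^p$ bounds. Testing against compactly supported continuous functions gives Theorem 2 in the limit. $\square$

## C Proof of Propositions 1 and 2

**The continuous process.** By Lemma 1, $g_s$ is smooth with linear growth, uniformly on each $[\delta,T]$. So $(Z_s)_{s>0}$ is well defined. Suppose first that the data have compact support. For tame $\varphi$, the function $u_s(z)=\mathbb E[\varphi(Z_\delta)\mid Z_s=z]$ is tame on $[\delta,T]$ and solves $\partial_su=Lu$. Hence $\int u_sq_s$ is constant, which shows that $Z_\delta\sim q_\delta$.

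For general data, use the truncation of Section B.5 with a common Brownian motion. A localized Gronwall argument gives $Z^R_s\to Z_s$ almost surely for $s>0$, so again $Z_s\sim q_s$. Integrating the drift with Lemma 1 yields
$$\|Z_{s'}-Z_s\|_{L^p}\lesssim\sigma_s\qquad(s'\le s).\tag{19}$$
Thus $Y_T=Z_0$ exists as a limit in $L^2$ and has law $p_{\rm data}$. Since (19) is uniform in $R$, we also have $Z_0^R\to Z_0$ in probability.

**Proof of Proposition 1.** Assume compact support. The $\tau$-derivatives at $\tau=0$ are
$$\Theta'=(1+\alpha)\xi g,\qquad\Theta''=-\frac{\ddot\eta}\eta z+2(1+\alpha)\xi\frac{\dot\eta}\eta g,\qquad V'=\alpha\xi,\qquad V''=4\alpha\xi\frac{\dot\eta}\eta .$$
For $m=1$, the right side of (12) is $M_2^*q-\frac12\partial_s^2q$. Here $\partial_s^2q=\dot\xi\Delta q+\xi^2\Delta^2q$ and
$$2M_2^*q=-\operatorname{div}(\Theta''q)+V''\Delta q+\nabla^2\!:\!(q\,\Theta'\Theta'^\top)-2V'\Delta\operatorname{div}(\Theta'q)+V'^2\Delta^2q .$$
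The fourth-order terms add up to $\frac12(1+\alpha)^2\xi^2\,\nabla^2\!:\!(qgg^\top-\nabla^2q)$. Since $qgg^\top-\nabla^2q=-q\nabla^2\log q$, the right side of (12) equals $qS$, with $S$ given by (2). In particular $qS\in\mathcal D^2$.

For any tame solution of $\partial_su=Lu$, (12) gives $\frac d{ds}\int u_s\rho_1=-\int u_sq_sS_s$. Hence
$$\int u_\delta\,\rho_1(\delta)=\int_\delta^T\!\!\int u_s\,q_sS_s\;ds.\tag{20}$$
Taking for $u_\delta$ mollifications of $f$ and passing to the limit, we get
$$F_1(\delta)=\int_\delta^T\mathbb E[f(Z_\delta)S_s(Z_s)]\,ds.$$
Write $f(Z_\delta)=f_s(Z_s)+(f(Z_\delta)-f_s(Z_s))$. Using $qS\in\mathcal D^2$, (15) and (19), the integrand is $\lesssim\sigma_s^rs^{-2}$ in absolute value, uniformly in $\delta\in[0,s]$. Dominated convergence as $\delta\to0$ proves the formula.

For general data and fixed $s$, the variables $f(Z_0^R)S^R_s(Z^R_s)$ converge in probability and are bounded in $L^{3/2}$. The bound $\sigma_s^rs^{-2}$ is uniform in $R$, so the formula passes to the limit. $\square$

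**Proof of Proposition 2.** We first allow any $\beta>0$. Primes now denote $z$-derivatives. The score satisfies $\partial_sg=\xi(g''+2gg')$. It follows that the denoiser $D_s=z+\sigma_s^2g_s$ solves $\partial_sD=LD$, and that $(\partial_s-L)g''=6\xi g'g''$.

Let $k_s=\int g_s''q_s$. Then $\dot k=6\xi\int g'g''q$. Since $\sigma^6g''$ is the third posterior cumulant, $k_s=\sigma_s^{-3}\mathcal K(\sigma_s)$. Formula (2) reads $qS=-\frac12\dot\xi q''-2\xi^2(qg')''$. Using $\xi=\beta\sigma^2/s$, we get
$$\int D\,qS=-\frac{\dot\xi\sigma^2}2k-\frac{\xi\sigma^2}3\dot k=-\frac d{ds}\Big(\frac{\beta\sigma\mathcal K(\sigma)}{3s}\Big)+\frac{\beta(2\beta+1)}6\,\frac{\sigma\mathcal K(\sigma)}{s^2}.$$
By Lemma 1 and (13), $\mathcal K$ is bounded and $|\int(D_\delta-z)\rho_1(\delta)|\lesssim\sigma_\delta/\delta$. So for $f(x)=x$, (20) gives
$$F_1(\delta)=\frac{\beta(2\beta+1)}6\int_\delta^T\frac{\sigma_s\mathcal K(\sigma_s)}{s^2}\,ds-\frac{\beta\sigma_T\mathcal K(\sigma_T)}{3T}+O(\delta^{\beta-1}).\tag{21}$$
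For $\beta>1$, letting $\delta\to0$ proves the formula.

For Bernoulli$(1/4)$ data, the posterior probability $\varpi$ of $\{X=1\}$ has log-odds $\ell=-\log3+(z-\frac12)/\sigma^2$. The third posterior cumulant is $\varpi(1-\varpi)(1-2\varpi)$. Its product with $q$ is a positive constant times
$$-e^{-(z-1/2)^2/2\sigma^2}\,\frac{\tanh(\ell/2)}{\cosh(\ell/2)}.$$
The last factor is odd in $\ell$ and positive for $\ell>0$. The Gaussian factor is centered at $\ell=-\log3<0$. Hence $\mathcal K>0$. As $\sigma_{\max}\to\infty$, the integral term in $c_1(x)$ is therefore at least a positive multiple of $\sigma_{\max}^{1/\beta}$, while the boundary term is $O(\sigma_{\max}^{-2})$. $\square$

## D Proof of Theorem 3

### D.1 Rescaling

The variables $x_j=K^\beta\hat Z_j$ satisfy
$$x_{j-1}=(1-\theta_j)x_j+\theta_jD_j(x_j)+\sqrt{2\alpha\beta j^{2\beta-1}}\,G_j,\qquad\theta_j=(1+\alpha)\beta/j,$$
where $D_j$ now denotes the denoiser of $K^\beta X$ at noise level $j^\beta$. Put $\Pi_{j,i}=\prod_{l=j+1}^i(1-\theta_l)$. Then
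$$|\Pi_{j,i}|\le C\Big(\frac{j+1}{i+1}\Big)^{(1+\alpha)\beta}.$$

For $X=0$, the chain $x^0_j$ is centered Gaussian. Its variance is
$$v_{j,K}=j^{2\beta}+\sum_{i=j+1}^K\Pi_{j,i-1}^2\,\delta_i,\qquad\delta_i=i^{2\beta}\Big[1-\frac{2\beta}i+\theta_i^2-\Big(1-\frac1i\Big)^{2\beta}\Big]=O(i^{2\beta-2}).$$
So $v_{j,K}$ has a limit $v_j$ as $K\to\infty$, and $|v_{j,K}-j^{2\beta}|\le C(j+1)^{2\beta-1}$.

**Lemma 5.** *Suppose $f$ has a uniform expansion beyond order $\vartheta$. Let $\nu_n$ be laws on at most two points of $[-1,1]$, and suppose that $\Phi_n(u)=n^\vartheta\operatorname{err}_{\lfloor n/u\rfloor}(\nu_n)$ stays bounded as $n\to\infty$, for each $u>0$. Then a subsequence of $\Phi_n$ converges pointwise to a polynomial vanishing at $0$.*

*Proof.* Put $u_n=n/\lfloor n/u\rfloor\to u$ and $\tilde P_n(y)=n^\vartheta P_{\nu_n}(y/n)$. By hypothesis, $\Phi_n(u)-\tilde P_n(u_n)\to0$. Lagrange interpolation at finitely many values of $u$ shows that the coefficients of $\tilde P_n$ are bounded. We extract a subsequence along which they converge. $\square$

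### D.2 Part (i)

If $\alpha>0$, then $v_0\ge2\alpha\beta>0$. If $\alpha=0$ and $\beta\notin\mathbb N$, then $v_0=\lim(K^\beta\Pi_{0,K})^2=\Gamma(1-\beta)^{-2}>0$.

Let $\nu_n$ be the point mass at $-n^{-\beta}$. By translation, $\hat Y_K\sim\mathcal N(-n^{-\beta},K^{-2\beta}v_{0,K})$. With $\vartheta=r\beta$,
$$\Phi_n(u)\to\mathbb E\max\big(u^\beta\sqrt{v_0}\,G-1,\,0\big)^r .$$
This function is positive and vanishes to infinite order at $u=0$. It is not a polynomial, so Lemma 5 proves (i). $\square$

### D.3 Part (ii)

Let $K^\beta X$ equal $\Lambda>0$ with probability $\pi\le1/2$, and $0$ otherwise. Then
$$D_j(x)=\frac{\Lambda\pi e^{\ell_j(x)}}{1-\pi+\pi e^{\ell_j(x)}},\qquad\ell_j(x)=\frac{\Lambda x-\Lambda^2/2}{j^{2\beta}}.$$
Driving $x$ and $x^0$ by the same Gaussians gives
$$x_j-x_j^0=\Pi_{j,K}K^\beta X+\sum_{i=j+1}^K\theta_i\Pi_{j,i-1}D_i(x_i).\tag{22}$$
The coefficients in (22) add up to $1$, and their absolute values add up to at most $C$. Hence $|x_j-x_j^0|\le C\Lambda$. With $b_i=\theta_i\Pi_{0,i-1}$, the rescaled mean error is
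$$m_K(\pi,\Lambda)=\mathbb Ex_0-\pi\Lambda=\sum_{i=1}^Kb_i\big(\mathbb ED_i(x_i)-\pi\Lambda\big),\qquad|m_K(\pi,\Lambda)|\le C\Lambda .$$

We now show that $m_K$ stays away from zero for some $(\pi,\Lambda)$. Fix $\Lambda$ and allow constants to depend on it. All moments of $e^{\ell_i(x_i^0)}$ are bounded uniformly in $i$ and $K$. Moreover, $D_i(x_i)\le C\pi e^{\ell_i(x_i^0)}$. So (22) gives $\|x_j-x_j^0\|_{L^2}\le C\sqrt\pi$. We also have $|D_i-\pi\Lambda e^{\ell_i}|\le2\pi^2\Lambda e^{\ell_i}(1+e^{\ell_i})$. Therefore, uniformly in $i$ and $K$,
$$\mathbb ED_i(x_i)=\pi\Lambda\,\mathbb Ee^{\ell_i(x_i^0)}+O(\pi^{3/2})=\pi\Lambda\exp\Big(\Lambda^2\,\frac{v_{i,K}-i^{2\beta}}{2i^{4\beta}}\Big)+O(\pi^{3/2}).$$
By dominated convergence, every limit point of $m_K(\pi,\Lambda)$ equals $\pi\Lambda\Psi(\Lambda^2)+O(\pi^{3/2})$, where
$$\Psi(y)=\sum_{i\ge1}b_i(e^{ye_i}-1),\qquad e_i=\frac{v_i-i^{2\beta}}{2i^{4\beta}},\qquad\sum_{i\ge1}b_i=1 .$$
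The $e_i$ are bounded and $\sum|b_i|<\infty$, so $\Psi$ is entire. It is not identically zero:

- If $\alpha\ge1/2$, then $(1-1/i)^{2\beta}\le1-2\beta/i+2\beta^2/i^2$ shows that all $\delta_i>0$. So all $e_i>0$, and $\Psi(y)\to-1$ as $y\to-\infty$.
- If $\alpha=0$ and $\beta\in\{2,3,\dots\}$, then $\theta_\beta=1$. So $b_i=0$ for $i>\beta$, and $v_i=0$ for $i<\beta$. Also $\sqrt{v_\beta}=\lim K^\beta/\binom K\beta=\beta!<\beta^\beta$. Thus $e_i<0$ for $i\le\beta$, and $\Psi(y)\to-1$ as $y\to+\infty$.

Choose $\Lambda$ with $\Psi(\Lambda^2)\ne0$. Then choose $\pi$ so small that $\liminf_K|m_K(\pi,\Lambda)|>0$.

Let $\nu_n$ give mass $\pi$ to $\Lambda n^{-\beta}$ and mass $1-\pi$ to $0$. Then
$$n^\beta\operatorname{err}_K(\nu_n)=(n/K)^\beta\, m_K\big(\pi,\Lambda(K/n)^\beta\big),$$
which is bounded by $C\Lambda$ for all $n$ and $K$. If a uniform expansion existed, the polynomial given by Lemma 5 would be bounded on $(0,\infty)$ and vanish at $0$. It would be identically zero. This contradicts $\liminf_n|\Phi_n(1)|>0$. $\square$

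### D.4 Part (iii)

Take $\alpha=\beta=1$ and $f(x)=x$. For compactly supported data, (17), (18) and (21) give
$$\mathbb E\hat Y_K-\mathbb EX=\frac\gamma2\int_\gamma^1\mathcal K(s)\,\frac{ds}s+O(\gamma).\tag{23}$$
Since $\mathcal K$ is bounded, it suffices to find data for which the integral is at least a positive multiple of $\log(1/\gamma)$.

Two integrations by parts give $\int g''q=\frac12\int g^3q$. Moreover, $s\,g_s(X+sG)=-\mathbb E[G\mid X+sG]$. Hence
$$\mathcal K(s)=-\tfrac12\,\mathbb E\big[\mathbb E[G\mid X+sG]^3\big].\tag{24}$$

Let $X=\sum_{l\ge0}\varepsilon^l\zeta_l$, where the $\zeta_l$ are independent Bernoulli$(1/4)$ variables and $\varepsilon\le1/3$ will be chosen small. Let $\mathcal K_0>0$ be the function $\mathcal K$ associated with one such variable (Proposition 2). The constants below do not depend on $\varepsilon$.

Fix $i\ge1$ and $s=\varepsilon^iu$ with $u\in[\varepsilon^{1/4},\varepsilon^{-3/4}]$. The rescaled observation is
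$$O=\varepsilon^{-i}(X+sG)=X^-+(\zeta_i+uG)+X^+,$$
where $X^-=\sum_{l<i}\varepsilon^{l-i}\zeta_l$ and $X^+=\sum_{l>i}\varepsilon^{l-i}\zeta_l\in[0,2\varepsilon]$.

The possible values of $X^-$ are at least $1/(2\varepsilon)$ apart. Let $\tilde X$ be the one nearest to $O$. Then
$$|\tilde X-X^-|\le2|O-X^-|\,\mathbf 1\{|O-X^-|\ge1/(4\varepsilon)\}.$$
Since $u\le\varepsilon^{-3/4}$, the Gaussian tail bound gives $\|\tilde X-X^-\|_{L^2}\le C\varepsilon$.

The function $\phi(y)=\mathbb E[G\mid\zeta_i+uG=y]$ has Lipschitz constant at most $u^{-1}+u^{-3}/4\le2\varepsilon^{-3/4}$. The variable
$$H=\mathbb E[G\mid O,X^-,X^+]=\phi(\zeta_i+uG)$$
is therefore within $C\varepsilon^{1/4}$ in $L^2$ of $\phi(O-\tilde X)$, which is a function of $O$. Since $\mathbb E[G\mid O]=\mathbb E[H\mid O]$ is the best such approximation,
$$\|\mathbb E[G\mid O]-H\|_{L^2}\le C\varepsilon^{1/4}.$$
Both variables have fourth moment at most $3$. By (24) and the Cauchy–Schwarz inequality, $|\mathcal K(s)-\mathcal K_0(u)|\le C\varepsilon^{1/4}$. Consequently,
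$$\int_{\varepsilon^{i+1/4}}^{\varepsilon^{i-3/4}}\mathcal K(s)\frac{ds}s\ \ge\ \int_1^2\mathcal K_0(u)\frac{du}u-C\varepsilon^{1/4}\log\frac1\varepsilon .$$
Fix $\varepsilon$ small enough that the right side is positive. As $i$ ranges over the positive integers, these intervals tile $(0,\varepsilon^{1/4}]$. Since $\mathcal K$ is bounded, the integral in (23) is at least $c\log(1/\gamma)-O(1)$ for some $c>0$. $\square$
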